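# Likelihood Inversion in Volume-Preserving Flow-GANs for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-constrained offline reinforcement learning (RL) keeps the policy in a safe region, where a learned behavior density is large. The CPED method learns this density with a volume-preserving flow, trained on an adversarial loss plus $\lambda$ times the negative log-likelihood. Such a flow cannot represent a general density. The policy needs only its superlevel sets, however, and we ask whether these are learned correctly. The answer depends on the discriminator. With the original GAN loss, they are correct for every $\lambda>0$. With the Wasserstein loss and a Lipschitz log-density, they are wrong for every $\lambda>0$. The optimal model matches the far tail of the data, but builds it from thin spikes whose limiting height is bounded below uniformly in $\lambda$. For Laplace or Student data and small $\lambda$, the rarest generated samples receive nearly the highest likelihood. We also identify the limit $\lambda\to0$ for a general class of discriminators: the true and learned densities are joined by the right-curtain martingale coupling.

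## 1 Introduction

Offline RL learns a policy from a fixed dataset. Value estimates are unreliable at out-of-distribution (OOD) points, so many methods confine the policy to well-covered state-action pairs (Fujimoto et al., 2019; Wu et al., 2022). The CPED method of Zhang et al. (2023) does this directly. It fits a density $q$ to the data and calls a pair safe when $q$ exceeds a threshold.

The density in CPED is a Flow-GAN (Grover et al., 2018), a normalizing flow trained with a hybrid of adversarial and likelihood losses. The generator is NICE (Dinh et al., 2015), and settings are given for both the original GAN discriminator and a Wasserstein discriminator. The accompanying convergence theorem assumes that the behavior density $p$ lies in the generator class. For NICE this is a strong assumption. Its Jacobian determinant is constant, so with a Gaussian prior every model density is a rearrangement of a Gaussian.

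This restriction might be harmless, because a safe region depends only on how $q$ ranks points. Indeed, Draxler et al. (2024) show that maximum likelihood arranges the Gaussian values in the order of $p$. The adversarial term is added partly for robustness to misspecification, which raises a natural question: *does the hybrid loss still learn the right safe region?*

In this work, we answer this question for the population loss and flows of unrestricted size.

- With the original GAN loss, the safe region converges to a superlevel set of $p$ that does not depend on the likelihood weight $\lambda$ (Theorem 4.1).
- With the Wasserstein loss and Lipschitz $\log p$, no weight gives the right ranking. The likelihood of a generated sample converges to a *positive constant* as its location tends to infinity (Theorem 4.2). For a natural class of densities and small $\lambda$, the CPED threshold accepts almost all such samples (Corollary 4.1).
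- As $\lambda\to0$, we compute the joint law of the true and learned densities for Wasserstein, Sobolev and Gaussian-kernel discriminators. The ranking is correct only if $p$ is itself a rearranged Gaussian (Theorem 4.3).

## 2 Related Work

**Volume-Preserving Flows.** The closest work is Draxler et al. (2024). They prove that these flows are not universal in KL divergence and identify the maximum likelihood optimum by sorting. They also observe that the Wasserstein universality construction of Koehler et al. (2021) has constant Jacobian determinant. These results treat the two losses separately. Theorem 4.1 is a direct extension of the sorting argument. Our main results, Theorems 4.2 and 4.3, describe what happens when the two losses compete.

**Hybrid Training and OOD Likelihoods.** Grover et al. (2018) train NICE with the Wasserstein hybrid loss and report good samples and likelihoods. Zhang et al. (2023) prove convergence in the well-specified case. Flows trained by likelihood can also favor OOD inputs (Nalisnick et al., 2019), which Kirichenko et al. (2020) attribute to inductive bias. The inversion studied here is forced by the objective: it appears along every minimizing sequence, and disappears when the discriminator is removed.

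**Martingale Optimal Transport.** Curtain couplings are due to Beiglböck and Juillet (2016). Henry-Labordère and Touzi (2016) proved their optimality for costs satisfying a third-derivative condition. We use the convex hull construction of Beiglböck et al. (2020), adapted to measures of infinite mass. To our knowledge, the connection with hybrid training and the tail structure at fixed $\lambda$ are new.

## 3 Relaxed Flow-GAN Framework

### 3.1 Problem Settings

Write $x=(s,a)\in\mathbb R^d$, with $d\ge2$. Let $|E|$ denote volume and $B_r$ the centered ball of radius $r$. Let $\gamma_\sigma$ be the density of $N(0,\sigma^2I)$, with peak $M_\sigma=(2\pi\sigma^2)^{-d/2}$. Throughout, the behavior law $P$ has a finite second moment and a bounded continuous density $p$, with $p\ge c_0\gamma_\tau$ for some $c_0,\tau>0$.

A NICE flow composes additive couplings
$$(x_1,x_2)\mapsto(x_1+f(x_2),x_2),\qquad (x_1,x_2)\mapsto(x_1,x_2+f(x_1)),$$
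where each $f$ is a ReLU network, and ends with a diagonal scaling. We take a Gaussian prior. The density is then $q=\gamma_\sigma\circ T$, where $T$ preserves volume and the scale $\sigma$ is learned. The generator class $\mathcal Q$ may be any class of densities of this form that contains all NICE flows.

For an adversarial loss $D$ and $\lambda>0$, the hybrid loss and the safe region are
$$J_\lambda(q)=D(q)+\lambda H(q),\qquad H(q)=-\int p\log q,\qquad S(q)=\{x:-\log q(x)<H(q)\}.$$
Here $H(q)$ is the population version of the batch-mean threshold in CPED. We write $h=H(p)$, which is finite. A sequence $q_n\in\mathcal Q$ is *minimizing* if $J_\lambda(q_n)\to\inf_{\mathcal Q}J_\lambda$.

### 3.2 Limits of Volume-Preserving Flows

A minimizing sequence may oscillate on finer and finer scales. As is standard in the calculus of variations, we describe its limit by a Young measure, which records the distribution of values near each point.

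**Definition 3.1 (Relaxed density).** Let $m_\sigma$ be the image of Lebesgue measure under $\gamma_\sigma$. A relaxed density of scale $\sigma$ is a measure $\nu=dx\,\nu_x(dv)$ on $\mathbb R^d\times(0,M_\sigma]$ such that each $\nu_x$ is a probability measure and $\int\nu_x\,dx=m_\sigma$. We set
$$\bar\nu(x)=\int v\,\nu_x(dv),\qquad H(\nu)=-\int p(x)\log v\,d\nu .$$
We write $\nu_n\to\nu$ if the scales converge and $\nu_n\to\nu$ vaguely on $\mathbb R^d\times(0,\infty)$.

An ordinary density $q\in\mathcal Q$ corresponds to $\nu_x=\delta_{q(x)}$. In general, $\bar\nu$ is the density of the generated samples, and $v$ is the likelihood that the model reports. The probability measures $\mathbb P_\nu=p(x)\nu$ and $\mathbb G_\nu=v\nu$ are the laws of (location, reported likelihood) for real and generated samples. Both converge weakly when $\nu_n\to\nu$. Jensen's inequality gives $H(\nu)\ge h$.

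The following proposition is proved in Appendix A.

**Proposition 3.1.**

1. An upper bound on $H(\nu)$ confines the scale to a compact subset of $(0,\infty)$. If $H(\nu_n)$ is bounded and $(\bar\nu_n)$ is tight, then along a subsequence $\nu_n\to\nu$ and $H(\nu)\le\liminf H(\nu_n)$.
2. If $H(\nu)<\infty$, there are NICE densities $q_n\to\nu$ with $H(q_n)\to H(\nu)$. If $\bar\nu$ has a finite first moment, we can also require $W_1(q_n,\bar\nu)\to0$.
3. The number $H_0=\inf\{H(\nu):\bar\nu=p\}$ is finite.

## 4 Theoretical Analysis

Sections 4.1 and 4.2 treat the two discriminators of CPED at a fixed weight. Section 4.3 treats small weights.

### 4.1 Safe Region under the Original GAN Loss

Maximizing the original GAN objective over all discriminators gives
$$D(q)=\int p\log\frac p{p+q}+q\log\frac q{p+q}.\tag{1}$$
Define the rank $\rho(x)$ by $|B_{\rho(x)}|=|\{p>p(x)\}|$, and put $r_p^2=\mathbb E_P\rho^2$. The sets $\{\rho<r\}$ are superlevel sets of $p$. The next result is proved in Appendix B.

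**Theorem 4.1.** Suppose every level set of $p$ has zero volume. Let $D$ be as in Eq. 1, fix $\lambda>0$, and let $q_n=\gamma_{\sigma_n}\circ T_n$ be minimizing. Then, for every $r>0$,
$$\big|\{|T_n|<r\}\,\triangle\,\{\rho<r\}\big|\to0,\qquad \big|S(q_n)\,\triangle\,\{\rho<r_p\}\big|\to0 .$$

### 4.2 Likelihood Inversion under the Wasserstein Loss

Now let $D(q)=W_1(p,q)$ and $J_\lambda(\nu)=W_1(p,\bar\nu)+\lambda H(\nu)$. By Proposition 3.1, relaxation does not change the infimum, and every minimizing sequence has a subsequence converging to a minimizer $\nu$. Both terms of the loss are lower semicontinuous and their sum converges, so $H(q_n)\to H(\nu)$ along it. Since $J_\lambda(\nu)\le\lambda H_0$,
$$H(\nu)\le H_0,\qquad W_1(p,\bar\nu)\le\lambda(H_0-h).\tag{2}$$

The following theorem and its corollary are proved in Appendix C.

**Theorem 4.2.** Suppose $\log p$ is Lipschitz. There is a constant $c_p>0$, depending only on $p$, with the following property. For every $\lambda>0$ and every minimizer $\nu$, there is a height $v^*\in[c_p,M_\sigma]$ such that:

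1. $\bar\nu=p$ almost everywhere outside some ball.
2. For every $\delta\in(0,v^*)$ and $N>1$, and almost every $x$ with $|x|$ sufficiently large, $\nu_x$ is concentrated on
$$(0,\,p(x)^N]\ \cup\ [v^*-\delta,\,v^*].$$

Thus the model generates the tail with the right frequency, but never reports a likelihood comparable to $p(x)$ there. Both intervals are charged, because $\nu_x$ has mean $p(x)$. In particular, no flow attains the infimum.

A generated sample at $x$ has likelihood distributed as $v\,\nu_x(dv)/p(x)$. It therefore falls in the upper interval with probability at least $1-p(x)^{N-1}$. Since $m_\sigma$ has no atoms, it follows that if $q_n\to\nu$ and $t_n\to t\in(0,v^*)$, then
$$\lim_{|x|\to\infty}\ \lim_{n\to\infty}\ \Pr_{X\sim q_n}\big(q_n(X)>t_n\ \big|\ |X-x|<1\big)=1.\tag{3}$$
Any threshold below $c_p$ thus accepts almost all remote generated samples, whatever the weight. In contrast, every superlevel set of $p$ is bounded.

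**Corollary 4.1.** Suppose also that $p$ is a mixture of Gaussians with a common mean. Then $v^*/M_\sigma\to1$ as $\lambda\to0$, uniformly over minimizers. For all sufficiently small $\lambda$, every minimizing sequence has a subsequence along which Eq. 3 holds with the CPED threshold $t_n=e^{-H(q_n)}$.

The corollary covers $p\propto e^{-|x|}$, Student densities with more than two degrees of freedom, and products of Laplace or logistic densities.

*Remark 4.1.* Dilating the data by a factor $R$ is equivalent to replacing $\lambda$ by $\lambda/R$. The corollary therefore applies at $\lambda=1$, the weight used in CPED, once the data are sufficiently spread out.

*Remark 4.2.* The order of limits in Eq. 3 matters. Each NICE flow has a bounded safe region, but these regions eventually enter every fixed remote ball. A real sample at $x$ lands on a spike with probability only $O(p(x))$. Held-out tail data therefore rarely reveal the spikes, although a policy optimized over $S(q_n)$ is free to use them.

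### 4.3 The Limit of Small Likelihood Weight

Call a loss $D\ge0$ *weak* if $W_1(p,q_n)\to0$ implies $D(q_n)\to0$, and $D(q_n)\to0$ implies $q_n\to p$ weakly. Examples are $W_1$, the Gaussian-kernel MMD, and the integral probability metric of a Sobolev ball of order above $d/2$. The last is the type of discriminator analyzed by Zhang et al. (2023).

Let $\sigma^*$ be the largest $\sigma$ such that $\int(p-k)_+\le\int(\gamma_\sigma-k)_+$ for all $k\ge0$. For $\sigma\le\sigma^*$ and $u>0$, define
$$E_u(k)=\int(\gamma_\sigma-k)_+-\int_{\{p>u\}}(p-k)_+ .$$
Let $\Phi_u$ be the largest convex minorant of $E_u$ on $[0,\infty)$, and put
$$K(\sigma)=\int_0^\infty\!\!\int_0^\infty\frac{E_u(k)-\Phi_u(k)}{k^2}\,dk\,du .$$
The next theorem, proved in Appendix D, does not require $\log p$ to be Lipschitz. In particular, it covers all finite Gaussian mixtures.

**Theorem 4.3.** Let $D$ be weak, let $\lambda_n\to0$, and suppose $J_{\lambda_n}(q_n)\le\inf_{\mathcal Q}J_{\lambda_n}+o(\lambda_n)$. Then $q_n\to p$ weakly, and
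$$\mathrm{KL}(p\|q_n)\to\min_{\sigma\le\sigma^*}K(\sigma)<\infty .$$
Every subsequence has a further subsequence converging to a relaxed density. Each such limit $\nu$ has the following properties.

1. Its scale minimizes $K$. If $d=2$, the scale is $\sigma^*$.
2. We have $\bar\nu=p$ and, for all $u>0$ and $k\ge0$,
$$\int_{\{p(x)\le u\}}(v-k)_+\,d\nu=\Phi_u(k).\tag{4}$$
3. Unless $p$ is equimeasurable with a Gaussian density, $\nu\otimes\nu$ charges the inverted pairs: those $(x,v),(y,w)$ with $p(x)>p(y)$ and $v<w$.

Eq. 4 determines the joint law of $(p(x),v)$. It is the right-curtain coupling, in which larger true densities have first choice of the Gaussian values closest to them.

This explains the inversion. The discriminator fixes the local average of $q$, but the flow must still use every value of a Gaussian. Fluctuations around the average cost likelihood in proportion to $p(x)$. The likelihood term therefore sends the most extreme values, including large ones, to places where the data are rare.

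## 5 An Exactly Solvable Example

Let $d=2$ and $p(x)=e^{-|x|}/2\pi$. The safe region of the true density is $B_2$. Under the original GAN loss, the learned region converges to $B_{\sqrt6}$ for every $\lambda$.

In the limit of Theorem 4.3, we instead obtain the following (Appendix E). The scale is $\sigma=1$, and the reported likelihood is correct on $B_1$. Write $v=e^{-t}/2\pi$, so that $t=0$ is the peak. For $r>1$, the region $\{|x|\ge r\}$ uses exactly the values with $t<t_-$ or $t>t_+$, where $0<t_-<1<r<t_+$ and
$$t_+=t_-+\frac{r^2-t_-^2}{2},\qquad t_-e^{-t_-}+e^{-t_+}=(1+r)e^{-r}.\tag{5}$$
This region has generated mass $(1+r)e^{-r}$. Of this, only $e^{-t_+}\le e^{-r^2/2}$ has $t>t_+$. All the rest is declared safe, because $H(\nu)\ge h=2+\log2\pi$.

At $r=2$, this shows that at least two thirds of the generated samples outside the true safe region are accepted. Beyond $r=4$, the true density is below $2\%$ of its peak. Yet more than $99.6\%$ of the samples generated there have reported likelihood above $90\%$ of the peak.

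## 6 Conclusion and Future Work

For a volume-preserving flow, the two adversarial losses offered in CPED are not interchangeable. The original GAN loss, with an unrestricted discriminator, preserves the ranking that a density constraint needs. For Lipschitz log-densities, the Wasserstein loss destroys this ranking in the tail at every likelihood weight.

Our results concern near-minimizers of the population loss, a Gaussian prior, and data with full support. They do not show that the fixed-size networks in the CPED experiments reach this regime. It remains open how much depth is needed for spikes to appear at a given radius, and how the picture changes for bounded action spaces.

# Appendix

## A Details of the relaxation

In this section, we prove Proposition 3.1.

### A.1 Compactness

Choose $r_0$ with $\|p\|_\infty|B_{r_0}|=1/2$. The set $\{\log(M_\sigma/v)<r_0^2/2\sigma^2\}$ has $\nu$-measure $|B_{r_0}|$, and hence $\mathbb P_\nu$-probability at most $1/2$. Therefore
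$$H(\nu)\ge\frac d2\log(2\pi\sigma^2)+\frac{r_0^2}{4\sigma^2},$$
which bounds $\sigma$ on both sides. Pass to a subsequence with $\sigma_n\to\sigma$.

By Markov's inequality for $\log(M_{\sigma_n}/v)$, the laws $\mathbb P_{\nu_n}$ are tight on $\mathbb R^d\times(0,\infty)$. A subsequential limit has the form $p(x)dx\,\nu_x(dv)$. Since $p$ is positive and continuous, $\nu_n\to\nu$ vaguely. Both marginals of $\mathbb G_{\nu_n}$ are tight, so $\mathbb G_{\nu_n}\to v\nu$ weakly. The second marginal of $v\nu$ is thus $v\,m_\sigma$, and $\nu$ is a relaxed density. Finally, $H$ is lower semicontinuous because $-\log v$ is continuous and uniformly bounded below.

### A.2 Approximation by NICE

Given $(x,v)$, choose $z$ uniformly on the sphere $\{\gamma_\sigma=v\}$. This lifts $\nu$ to a measure $\kappa(dx,dz)$ with two Lebesgue marginals. Put
$$c(x,z)=p(x)|z|^2+|x|\gamma_\sigma(z),$$
omitting the second term if $\bar\nu$ has no first moment. Then $\int c\,d\kappa<\infty$.

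It suffices to approximate $\kappa$ vaguely by graphs of NICE maps, with convergence of the integral of each term of $c$. The first term controls $H$. The second is the first moment, whose convergence upgrades weak convergence to $W_1$ convergence. We make three successive approximations and take a diagonal sequence.

*Truncation.* Let $\Omega=[-R,R]^d$. Keep $\kappa$ on $\Omega\times\Omega$ and use the identity outside $\Omega$. The two unused marginals on $\Omega$ have equal mass, and we couple them arbitrarily. Points of $\Omega$ have norm at most $\sqrt dR$, whereas their former partners had norm at least $R$. The new piece therefore costs at most $d\int_{(\Omega\times\Omega)^c}c\,d\kappa\to0$. The identity costs $\int_{\Omega^c}c(x,x)dx\to0$. Over a compact set $V$ of locations, the new piece has mass at most $\kappa(V\times\Omega^c)\to0$, which gives vague convergence.

*Permutations of cubes.* This step is classical (Brenier and Gangbo, 2003). Divide $\Omega$ into small equal cubes. By Birkhoff's theorem, the normalized matrix of masses exchanged between them is a convex combination of permutation matrices. Round the weights to dyadic rationals and subdivide the cubes. The rounded matrix is then realized by a permutation of subcubes, acting by translations. One more dyadic subdivision makes the permutation even. These permutations approximate the coupling weakly on $\Omega\times\Omega$, where $c$ is bounded and continuous.

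*Coupling layers.* Index the cubes of the full grid by $(i,j)\in\mathbb Z^{d_1}\times\mathbb Z^{d_2}$, according to the split $(x_1,x_2)$. Translating one row $\{j=j_0\}$ along itself by a grid vector is an additive coupling whose shift is a multiple of an indicator. The same holds for a column.

A row and a column share exactly one cube, so the commutator of two such shifts is a 3-cycle. We obtain a 3-cycle on every triple $(i,j),(i',j),(i,j')$. These triples form a connected hypergraph on the cubes of $\Omega$, so the cycles generate all even permutations. Our permutation $T$ is thus a finite composition of such couplings.

Replace each indicator $1_V$ by the ReLU network $(1-n\operatorname{dist}_{\ell^1}(\cdot,V))_+$. The resulting maps satisfy $|T_n(x)-x|\le C$ uniformly. Off the grid hyperplanes, $T_n(x)=T(x)$ for all large $n$. Dominated convergence completes the approximation.

### A.3 A relaxed density with $\bar\nu=p$

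Write $\gamma=\gamma_\sigma$, $\epsilon=\inf_{B_1}p$ and $B=\{\gamma>\epsilon\}$. Let $\alpha$ be the law of $\gamma$ at a uniform point of $B$, with mean $\bar\alpha$. For small $\sigma$, we have $B\subset B_1$, $\bar\alpha\ge2\|p\|_\infty$, and $\gamma\le p$ outside $B$. For $y\notin B$, put
$$\theta(y)=\frac{p(y)-\gamma(y)}{\bar\alpha-\gamma(y)},\qquad \nu_y=\theta(y)\alpha+(1-\theta(y))\delta_{\gamma(y)}.$$
Let $\Theta=\int_{B^c}\theta$ and $\beta=\Theta^{-1}\int_{B^c}\theta(y)\delta_{\gamma(y)}dy$. The mean of $\beta$ satisfies $\bar\beta\le\epsilon$. For $x\in B$, put
$$\theta(x)=\frac{\bar\alpha-p(x)}{\bar\alpha-\bar\beta},\qquad\nu_x=(1-\theta(x))\alpha+\theta(x)\beta .$$
All weights lie in $[0,1]$, and $\bar\nu=p$. Moreover,
$$(\bar\alpha-\bar\beta)\int_B\theta=\int_B(\gamma-p)=\int_{B^c}(p-\gamma)=(\bar\alpha-\bar\beta)\Theta,$$
which gives $\int\nu_x\,dx=m_\sigma$. Since $\theta\le p/\|p\|_\infty$ outside $B$ and $P$ has a second moment, $H(\nu)<\infty$. ∎

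## B Details of the original GAN loss

In this section, we prove Theorem 4.1. Direct integration and the layer-cake formula give
$$-D(q)=\int_0^\infty\!\int\min(p,tq)\,dx\,\frac{dt}{t(1+t)},\qquad\int\min(p,tq)=\int_0^\infty|\{p>s\}\cap\{tq>s\}|\,ds .$$
At a fixed scale, the intersections are largest when the sets are nested. Hence $D(\gamma_\sigma\circ T)\ge D(q^\sigma)$, where $q^\sigma=M_\sigma e^{-\rho^2/2\sigma^2}$.

Superlevel sets of $p$ have maximal probability for their volume. Therefore $P(|T|^2\ge s)\ge P(\rho^2\ge s)$ for all $s$, and in particular $r_p<\infty$.

The function $q^\sigma$ is a relaxed density. The integrand of $-D$ is nonnegative and continuous in $(x,v)$, so $D$ is upper semicontinuous under vague convergence. Proposition 3.1(2) thus gives $\inf_{\mathcal Q}J_\lambda\le J_\lambda(q^\sigma)$ for every $\sigma$. Consequently,
$$0\le\frac{\lambda}{2\sigma_n^2}\big(\mathbb E_P|T_n|^2-r_p^2\big)\le J_\lambda(q_n)-\inf_{\mathcal Q}J_\lambda\to0 .$$
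The scales are bounded by Proposition 3.1(1), so $\mathbb E_P|T_n|^2\to r_p^2$. The monotone functions $s\mapsto P(|T_n|^2\ge s)$ then converge in $L^1$ to the continuous function $P(\rho^2\ge s)$. They therefore converge locally uniformly on $(0,\infty)$.

Let $r_n\to r>0$, and put $V_n=\{|T_n|<r_n\}$ and $V=\{\rho<r\}=\{p>u\}$. Then
$$\int_{V_n\triangle V}|p-u|=P(V)-P(V_n)-u(|V|-|V_n|)\to0 .$$
Since $|\{|p-u|<\epsilon\}|\to0$ as $\epsilon\to0$, we obtain $|V_n\triangle V|\to0$. The choices $r_n=r$ and $r_n^2=\mathbb E_P|T_n|^2$ give the two claims. ∎

## C Details of the Wasserstein loss

In this section, we prove Theorem 4.2 and Corollary 4.1. Let $L$ be the Lipschitz constant of $\log p$. Since $p(x)\le e^LP(x+B_1)/|B_1|$, we have $p(x)\to0$ at infinity.

Fix a minimizer $\nu$ of scale $\sigma$. Write $M=M_\sigma$, and let $\Gamma$ be the support of $\nu$ in $\mathbb R^d\times(0,M]$. Define
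$$r(w)=1+\sigma\sqrt{2\log(M/w)},\qquad b(w)=p(0)e^{-Lr(w)} .$$
Then
$$|B_{r(w)}|\ge m_\sigma((w,M])+|B_1|,\qquad p\ge b(w)\text{ on }B_{r(w)},\qquad \lim_{w\to0}\frac{b(w)}{w^\beta}=\infty\tag{C.1}$$
for every $\beta>0$. The limit is uniform for $\sigma$ in compact sets.

### C.1 Dual variables and the spike height

**Step 1: an optimal discriminator.** Consider $\int g(p-\bar\nu')+\lambda H(\nu')$. Here $g$ ranges over the 1-Lipschitz functions with $g(0)=0$, a convex set that is compact under locally uniform convergence. The variable $\nu'$ ranges over the convex set of relaxed densities of scale $\sigma$ and finite loss.

The expression is affine in each variable and continuous in $g$. Under these conditions, the minimax theorem of Fan (1953) gives $\max_g\inf_{\nu'}=\inf_{\nu'}\max_g$. For a maximizing $g$, it follows that $\int g(p-\bar\nu)=W_1(p,\bar\nu)$ and that $\nu$ maximizes $\int\varphi\,d\nu'$, where
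$$\varphi(x,v)=g(x)v+\lambda p(x)\log v .$$

Let $\xi$ be an optimal transport from $(\bar\nu-p)_+$ to $(p-\bar\nu)_+$. By Kantorovich–Rubinstein duality, $\xi$-almost every $(x,y)$ satisfies
$$\bar\nu(x)>p(x),\qquad\bar\nu(y)<p(y),\qquad g(y)-g(x)=|x-y|>0,\tag{C.2}$$
with $\nu_x$ and $\nu_y$ concentrated on the corresponding sections of $\Gamma$. We call such $(x,y)$ a *transport pair*.

**Step 2: a potential on the values.** We use the standard cyclical monotonicity construction (Villani, 2009, Chapter 5). For every finite cycle of points $(x_i,v_i)\in\Gamma$, we have $\sum\varphi(x_i,v_{i+1})\le\sum\varphi(x_i,v_i)$. Otherwise, exchanging small masses near these points would increase $\int\varphi\,d\nu$. The exchange is local, so the infinite total mass causes no difficulty.

Fix $(x_0,v_0)\in\Gamma$ and set
$$\psi(w)=\sup\sum_{i=0}^n\big[\varphi(x_i,v_{i+1})-\varphi(x_i,v_i)\big],\qquad v_{n+1}=w,$$
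where the supremum is over finite chains in $\Gamma$ starting at $(x_0,v_0)$. Then $\psi(v_0)=0$. Extending a chain by one point shows that, for $(x,v)\in\Gamma$, the value $\psi(v)$ is finite and
$$g(x)(v-w)+\lambda p(x)\log(v/w)\ge\psi(v)-\psi(w)\qquad\text{for all }w\in(0,M].\tag{C.3}$$

The function $\psi(w)-\lambda\|p\|_\infty\log w$ is a supremum of continuous convex functions and is finite on a dense set. Hence $\psi$ is locally Lipschitz on $(0,M)$ and lower semicontinuous on $(0,M]$. Since $m_\sigma$ is absolutely continuous, Eq. C.3 gives
$$v\psi'(v)=g(x)v+\lambda p(x)\qquad\nu\text{-almost everywhere}.\tag{C.4}$$

The density of $m_\sigma$ is proportional to $v^{-1}\log^{d/2-1}(M/v)$. As $d\ge2$, we have $dv\le Cv\,m_\sigma(dv)$ on $(0,M/e]$. The right side of Eq. C.4 is $\nu$-integrable, so $\psi'$ is Lebesgue integrable near zero. Add a constant to $\psi$ so that $\psi(0+)=0$.

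**Step 3: the height $v^*$.** Fix $\beta\in(0,1)$. By Eq. C.1, for each $w$ there is $(x,v)\in\Gamma$ with $v\le w/e$ and $|x|\le r(w/e)$. For all sufficiently small $w$, Eq. C.3 gives
$$\psi(w)\ge\psi(v)-w\,r(w/e)+\lambda b(w/e)\ge\psi(v)+w^\beta .$$
Repeating this argument from $v$ produces values tending to zero along which $\psi$ decreases. Hence $\psi(v)\ge0$, and $\psi(w)\ge w^\beta$ near zero.

It follows that $\psi(w)/w\to\infty$ at zero, so this ratio attains a finite minimum $a$ on $(0,M]$. Replace $g$ by $g-a$ and $\psi(w)$ by $\psi(w)-aw$. Eqs. C.2–C.4 are unchanged, and now $\psi\ge0$. Define $v^*$ to be the smallest positive zero of $\psi$. For every $\beta\in(0,1)$ and $\delta\in(0,v^*)$, there is $c>0$ with
$$\psi(v)\ge cv^\beta\qquad\text{on }(0,v^*-\delta].\tag{C.5}$$

Taking $w=v^*$ in Eq. C.3 gives
$$g(x)(v-v^*)+\lambda p(x)\log(v/v^*)\ge0\qquad\text{on }\Gamma.\tag{C.6}$$
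Put $G=g+\lambda p/v^*$ and $A=\{G>0\}$. Since $\log t<t-1$ for $t\ne1$, Eq. C.6 implies $G(x)(v-v^*)>0$ whenever $(x,v)\in\Gamma$ and $v\neq v^*$. Thus
$$x\in A\iff v>v^*\quad\nu\text{-almost everywhere},\qquad |A|=m_\sigma((v^*,M])<\infty.\tag{C.7}$$
Also, $g(x)<0$ whenever $(x,v)\in\Gamma$ and $v<v^*$.

### C.2 Structure of the tail

**Step 4: intermediate values do not occur.** For small $w$, Eq. C.4, the last observation and Markov's inequality give
$$\psi(w)\le C\int_{\{v\le w\}}v\,\psi'(v)_+\,d\nu\le C\lambda\,\mathbb P_\nu(v\le w)\le\frac{C'}{\log(M/w)} .$$
Let $(x,v)\in\Gamma$ with $v\le v^*-\delta$ and $|x|$ large. Choose $w=M\exp(-p(x)^{-1/2})$. Either $v\le w$, or Eq. C.3 and $g(x)<0$ give
$$\psi(v)\le\psi(w)+\lambda p(x)\log(M/w)\le C''\sqrt{p(x)} .$$
In the second case, apply Eq. C.5 with $\beta<1/(2N)$. In both cases we conclude that
$$(x,v)\in\Gamma,\quad v\le v^*-\delta,\quad |x|\text{ large}\quad\Longrightarrow\quad v\le p(x)^N.\tag{C.8}$$

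**Step 5: $g$ tends to zero.** The set $\{g>0\}\subset A$ has finite volume and $g$ is Lipschitz. Hence $\limsup_{|x|\to\infty}g(x)\le0$.

Fix $\epsilon>0$. If $(x,v)\in\Gamma$, $g(x)<-\epsilon$ and $w<v$, then Eq. C.3 gives
$$\epsilon(v-w)\le\psi(w)+\lambda p(x)\log(M/w).$$
Choosing first $w$ small and then $|x|$ large forces $v\le v^*/2$. By Eq. C.8, we then have $v<p(x)$. Thus, for some $R$, all values of $\Gamma$ over the open set $U=\{g<-\epsilon,\ |x|>R\}$ lie below $p$.

Almost every $y\in U$ is therefore the end of a transport pair $(x,y)$. Its start satisfies $g(x)<-\epsilon$ and $x\notin U$, so $|x|\le R$. By Eq. C.2, $|x-y|\le\sup_{B_R}|g|$. Hence $U$ is bounded, which proves that $g\to0$ at infinity.

**Step 6: no mass is transported far out.** Suppose there are transport pairs with $|x|+|y|\to\infty$. Since $g$ is bounded and tends to zero, Eq. C.2 shows that both points tend to infinity and that eventually $|x-y|\le1$.

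There are $(x,v),(y,w)\in\Gamma$ with $v>p(x)$ and $w<p(y)$. Eventually $w\le v^*/4$, and $v\ge v^*/2$ by Eq. C.8. Adding Eq. C.3 for these two points gives
$$|x-y|(v-w)\le\lambda\big(p(x)-p(y)\big)\log(v/w)\le\lambda Le^L|x-y|\,p(y)\log(M/w).$$
So $p(y)\log(M/w)$ is bounded away from zero. On the other hand, Eq. C.6 gives $\lambda p(y)\log(v^*/w)\le v^*|g(y)|\to0$, and $p(y)\log(M/v^*)\to0$. This is a contradiction.

Hence $\xi$ has bounded support, which proves claim 1. Since $\bar\nu>v^*$ almost everywhere on the open set $A$ and $p\to0$, the set $A$ is bounded. Eqs. C.7 and C.8 now prove claim 2.

### C.3 The lower bound on $v^*$

Put $\ell=1+\log(M/v^*)$ and $U=\{g<-\lambda\ell\}$. Suppose $(x,v)\in\Gamma$, $x\in U$ and $v>v^*$. Eq. C.6 and the inequality $\log t\le(1+\log t)(1-1/t)$ give
$$\ell(v-v^*)<p(x)\log(v/v^*)\le p(x)\,\ell\,\frac{v-v^*}{v}.$$
Thus $v<p(x)$, and $\bar\nu<p$ almost everywhere on $U\cap A$. Every transport pair ending in $U$ starts in $U$. Therefore
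$$\int_U(p-\bar\nu)_+\le\int_U(\bar\nu-p)_+\le\int_{A^c}\bar\nu=\int_{\{\gamma_\sigma\le v^*\}}\gamma_\sigma\le\sqrt{v^*}\int\sqrt{\gamma_\sigma}.\tag{C.9}$$

By Eqs. C.1 and C.7, the set $V=B_{r(v^*)}\setminus A$ has volume at least $|B_1|$. Almost everywhere on it,
$$p\ge b(v^*),\qquad \bar\nu\le v^*,\qquad g\le-\lambda b(v^*)/v^*.$$
If $b(v^*)>2\ell v^*$, then $V\subset U$, and the left side of Eq. C.9 is at least $|B_1|b(v^*)/2$. In all cases,
$$b(v^*)\le\max\Big\{2v^*\big(1+\log(M/v^*)\big),\ \frac{2\sqrt{v^*}}{|B_1|}\int\sqrt{\gamma_\sigma}\Big\}.$$

This inequality does not involve $\lambda$. By Eq. 2 and Proposition 3.1(1), $\sigma$ lies in a compact set depending only on $p$. The limit in Eq. C.1 then gives $v^*\ge c_p>0$. This proves Theorem 4.2. ∎

### C.4 Proof of Corollary 4.1

Let $F(t)$ be the mass that the isotropic Gaussian with peak one assigns to the centered ball of volume $t$. The function $F$ is increasing and strictly concave. Let $\Pi(t)=\max_{|V|=t}P(V)$, which is continuous.

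Let $\mu$ be the mixing law of the covariance $\Sigma$, and let $M_\Sigma$ be the peak of the corresponding component. For $0<t<\infty$,
$$\Pi(t)\le\int F(M_\Sigma t)\,d\mu\le F(\|p\|_\infty t).$$
Equality throughout would force almost all components to have the same peak and a common level ellipsoid. Then $p$ would be Gaussian, and $\log p$ would not be Lipschitz. Hence
$$\Pi(t)<F(\|p\|_\infty t)\qquad(0<t<\infty).\tag{C.10}$$

If $\lambda L\|p\|_\infty\le c_p$, then $\lambda p/v^*$ is 1-Lipschitz. By Eq. C.2, $G(y)\ge G(x)$ for every transport pair, so no mass leaves $A$. Consequently,
$$F(M|A|)=\int_A\bar\nu\le P(A)\le\Pi(|A|).$$

Take any minimizers with $\lambda_n\to0$. By Eq. 2 and Proposition 3.1(1), a subsequence converges to some $\nu$ with $\bar\nu=p$. Its peak $M_\sigma$ is therefore at least $\|p\|_\infty$. Since $v_n^*\ge c_p$, we may also assume $|A_n|\to t<\infty$. The last display gives $F(\|p\|_\infty t)\le\Pi(t)$, so $t=0$ by Eq. C.10.

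By Eq. C.7, this proves $v^*/M\to1$, and also
$$\liminf_{\lambda\to0}v^*\ge\|p\|_\infty>e^{-h}.$$
Every minimizer has threshold $e^{-H(\nu)}\le e^{-h}$. For small $\lambda$ this is below $v^*$, and Eq. 3 applies. ∎

## D Details of the small-weight limit

In this section, we prove Theorem 4.3.

**Step 1: reduction to $\bar\nu=p$.** Proposition 3.1(2) and the definition of a weak loss give $\inf_{\mathcal Q}J_\lambda\le\lambda H_0$. Hence $\limsup H(q_n)\le H_0$ and $D(q_n)\to0$, so $q_n\to p$ weakly. By Proposition 3.1(1), subsequential limits exist, and each has $\bar\nu=p$ and $H(\nu)=H_0$. It follows that $H(q_n)\to H_0$.

**Step 2: a lower bound at each scale.** Put $C_\sigma(k)=\int(\gamma_\sigma-k)_+=C_1(\sigma^dk)$. For $k>0$, this is continuous and nonincreasing in $\sigma$, and vanishes for large $\sigma$. If $\bar\nu=p$, Jensen's inequality gives $C_\sigma(k)\ge\int(p-k)_+$. Together with Proposition 3.1(3), this shows that $\sigma^*$ is well defined and that every such $\nu$ has $\sigma\le\sigma^*$.

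For such a $\nu$, Taylor's formula gives
$$\log p(x)-\int\log v\,d\nu_x=\int_0^\infty\Big[\int(v-k)_+\,d\nu_x-(p(x)-k)_+\Big]\frac{dk}{k^2},$$
with a nonnegative integrand. Let $R_u(k)$ be the left side of Eq. 4. Multiplying by $p(x)=\int_0^\infty1_{\{p(x)>u\}}du$ and integrating in $x$ yields
$$H(\nu)-h=\int_0^\infty\!\!\int_0^\infty\frac{E_u(k)-R_u(k)}{k^2}\,dk\,du .$$

The function $R_u$ is convex and at most $E_u$, so $R_u\le\Phi_u$. Thus $H(\nu)-h\ge K(\sigma)$. When $H(\nu)$ is finite, equality holds exactly when Eq. 4 holds almost everywhere. It then holds everywhere, since both sides are continuous in $k$ and right-continuous in $u$.

**Step 3: the bound is attained.** This step follows Beiglböck et al. (2020). Fix $\sigma\le\sigma^*$. The function $E_u$ is continuous and nonnegative, and vanishes beyond $M_\sigma$. On $[0,u]$ it is convex, with slope $-\infty$ at zero. Its tangents at small $k$ are therefore global minorants, so $\Phi_u=E_u$ near zero.

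For $u<u'$, put
$$\Delta(k)=E_{u'}(k)-E_u(k)=\int_{\{u<p\le u'\}}(p-k)_+,\qquad\Psi=\Phi_{u'}-\Phi_u .$$
The convex function $\Phi_u+\Delta$ lies below $E_{u'}$, so $\Psi\ge\Delta$. Where $\Psi=\Delta$, the function $\Psi$ inherits a supporting line from $\Delta$. Where $\Psi>\Delta$, we have $\Phi_u<E_u$, so $\Phi_u$ is locally affine and $\Psi$ is locally convex. A continuous function with a local supporting line at every interior point is convex. Hence $\Psi$ is convex.

The measures $\Phi_u''$ on $(0,\infty)$ therefore increase with $u$. They are right-continuous in $u$ and equal $m_\sigma$ for $u\ge\|p\|_\infty$. They decrease to zero as $u\to0$, because their first moments are $\Phi_u(0)=P(p\le u)$. Thus there is a measure $\eta$ on $(0,\infty)^2$ with $\eta((0,u]\times\cdot)=\Phi_u''$.

Since $\Psi=\Delta$ near zero, $\Psi''$ has mass $|\{u<p\le u'\}|$ and first moment $P(u<p\le u')$. The first marginal of $\eta$ is therefore the image of Lebesgue measure under $p$, and the conditional law $\eta_u$ has mean $u$. The kernel $\nu_x=\eta_{p(x)}$ is a relaxed density satisfying $\bar\nu=p$ and Eq. 4.

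Steps 1–3 prove that $H_0-h=\min K$, that the limiting scale minimizes $K$, and claim 2.

**Step 4: the scale when $d=2$.** Here $C_\sigma''(k)=2\pi\sigma^2/k$ on $(0,M_\sigma)$. Replacing $\sigma^*$ by a smaller $\sigma$ therefore adds to $E_u$ a function that is strictly concave on $[0,M_{\sigma^*}]$.

The gap $E_u(k)-\Phi_u(k)$ is the largest height of $E_u(k)$ above a chord spanning $k$. At scale $\sigma^*$, chords within $[0,M_{\sigma^*}]$ suffice, since $E_u$ is nonnegative and vanishes from $M_{\sigma^*}$ on. Decreasing the scale thus never decreases the gap, and strictly increases it wherever it was positive.

Hence $K(\sigma^*)=\min K<\infty$, and the minimizer is unique if $K(\sigma^*)>0$. By Steps 2 and 3, $K(\sigma)=0$ forces $\nu_x=\delta_{p(x)}$, so that $p$ is equimeasurable with $\gamma_\sigma$. This can hold for only one scale, which gives uniqueness in the remaining case.

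**Step 5: inversion.** Suppose the inverted pairs form a null set. Averaging over $w$ shows that, for $\nu$-almost every $(x,v)$, we have $v\ge p(y)$ for almost every $y$ with $p(y)<p(x)$. Since $p$ is continuous with infimum zero, the essential supremum of these $p(y)$ is $p(x)$. Hence $v\ge p(x)$ almost everywhere. As $\nu_x$ has mean $p(x)$, we get $\nu_x=\delta_{p(x)}$, and $p$ is equimeasurable with $\gamma_\sigma$. ∎

## E Details of the example

The density $e^{-|x|}/2\pi$ is a Gaussian scale mixture with peak $M_1$. By Eq. C.10,
$$\int(p-k)_+=\max_t\big(\Pi(t)-kt\big)<C_1(k)\qquad(0<k<M_1).$$
Any larger scale has a lower peak than $p$, so $\sigma^*=1$.

Put $u=e^{-r}/2\pi$. In the coordinate $k=e^{-t}/2\pi$, the measure $E_u''$ is
$$2\pi\big(1-t\,1_{\{t<r\}}\big)\,dt .$$
For $r\le1$ it is nonnegative, so $\Phi_u=E_u$. The Jensen gaps in Appendix D then vanish on $B_r$, giving $\nu_x=\delta_{p(x)}$ there.

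For $r>1$, the function $E_u$ is successively convex, concave and convex. Consider a maximal interval on which $\Phi_u<E_u$. It stays away from $k=0$, by Step 3 of Appendix D. It cannot end at $M_1$, because the tangent there is zero and $E_u>0$ on $[0,M_1)$. Its chord is therefore tangent at two interior points, and the interval contains the whole concave part. So there is exactly one such interval, $t_-<t<t_+$, with $0<t_-<1<r<t_+$.

Tangency at both ends means that $E_u''$ has zero mass and zero first moment on this interval:
$$\int_{t_-}^{t_+}\big(1-t1_{\{t<r\}}\big)dt=0,\qquad\int_{t_-}^{t_+}e^{-t}\big(1-t1_{\{t<r\}}\big)dt=0 .$$
These are the two identities in Eq. 5.

By Eq. 4, the values used on $\{|x|\ge r\}$ have measure $\Phi_u''$. This measure is $2\pi(1-t)\,dt$ on $(0,t_-)$, zero on $(t_-,t_+)$, and $2\pi\,dt$ on $(t_+,\infty)$. The last part has generated mass $e^{-t_+}$. Finally, at $r=4$, Eq. 5 gives $t_-e^{-t_-}\le5e^{-4}$, so $t_-<0.105$ and $e^{-t_-}>0.9$. ∎
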